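# Limits of the Low-Rank Natural Gradient Scheme for Multilayer Perceptrons with Light-Tailed Inputs

Claude

*Autonomous unpublished manuscript*

For a white gaussian input, each hidden-weight block of the Fisher information matrix of an n-m-1 perceptron is a multiple of the identity plus a matrix of bounded rank. We find all input distributions with an exponential moment for which this holds exactly, when there are at least two hidden neurons and their output function lies in a class containing erf, tanh, and the logistic function. They are the distributions that have an affine density on spheres after conditioning on the norm and on boundedly many linear features. If $k$ features are needed, the worst-case rank is at most $2k+4$ and at least of order $\log k/\log\log k$. Examples show that the lower bound is sharp up to a factor of order $\log\log k$, and that neither the second neuron nor the exponential moment can be dropped.

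## 1 Introduction

Yang and Amari (1998) computed the natural gradient (Amari, 1998) of an n-m-1 perceptron in $O(n)$ flops for fixed $m$. Their scheme stores each $n\times n$ block of the Fisher information matrix as a scalar matrix plus a correction whose rank does not grow with $n$. They derived it for a white gaussian input. We ask how far this assumption can be relaxed.

The same gaussian structure has since been used by Rattray and Saad (1999), Erdogdu (2016), and Amari, Karakida, and Oizumi (2019). It extends to spherical distributions through their conditional moment formulas (Cambanis, Huang, & Simons, 1981). The closest converse known to us is due to Eaton (1986): only spherical distributions satisfy $E[u^Tx\mid v^Tx]=0$ for all orthogonal $u$ and $v$. That condition prescribes the direction in which conditioning acts. A fast algorithm needs less, since its correction may have any bounded rank and a range that moves freely with the weights. Hall and Li (1993) and Leeb (2013) treat much broader distributions, but their formulas are approximate and hold only for most directions.

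We show that rotational symmetry is not necessary. The scheme works whenever the input density is affine on each sphere, with a slope that may vary arbitrarily from sphere to sphere. It also tolerates boundedly many exceptional linear features.

Our main result is that there are no other examples. It assumes an exponential moment, two or more hidden neurons, and an output function that is admissible in the sense of section 2, such as erf or tanh. The lower bound concerns exact representations of the blocks. It does not apply to approximations or to algorithms based on other matrix structures.

Sections 2 and 3 define the model and the rank to be bounded. Section 4 extends the scheme to the new distributions. Section 5 proves the converse, first along one line and then in the whole space, and examines its sharpness. Section 6 concludes, and the longer proofs follow in the appendices.

## 2 Stochastic Perceptron with a General Input

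The network output is

$$\sum_{i=1}^m a_i\varphi(w_i^Tx+b_i)+\text{gaussian noise},\qquad x\in\mathbb R^n. \tag{2.1}$$

Write $g=\varphi'$. We always assume that $g$ is bounded and $E\|x\|^2<\infty$. The input is *white* if it has mean zero and covariance $I$. For the lower bound we require

$$E\,e^{\delta\|x\|}<\infty\quad\text{for some }\delta>0. \tag{2.2}$$

None of our bounds depends on $\delta$.

We call $\varphi$ *admissible* if it has three properties:

1. The function $g$ is real analytic, and each of its derivatives is bounded.
2. The function $g$ does not extend to an entire function of exponential type, that is, one satisfying $|g(s)|\le Ce^{C|s|}$ on $\mathbb C$.
3. For some sequences $\epsilon_j,\beta_j$, the functions $g(\epsilon_js+\beta_j)/g(\beta_j)$ converge pointwise to $e^s$ and are bounded in modulus by $C(1+e^s)$.

For $\varphi(s)=\operatorname{erf}(s/\sqrt2)$, property 2 follows from the growth of $g$ on the imaginary axis, and property 3 holds with $\epsilon_j=1/j$ and $\beta_j=-j$. For the logistic function and tanh, $g$ has complex poles, and we take $\beta_j=-j$ with $\epsilon_j=1$ and $\epsilon_j=1/2$, respectively.

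## 3 Fisher Information Matrix and Its Residual Rank

Let $A$ be the Fisher information matrix multiplied by the noise variance. Its block for the pair $w_i,w_j$ is $a_ia_jB_{ij}$, where

$$B_{ij}=E\big[g(w_i^Tx+b_i)\,g(w_j^Tx+b_j)\,xx^T\big]. \tag{3.1}$$

Define

$$\mathcal R_r=\{cI+R:\ c\in\mathbb R,\ R=R^T,\ \operatorname{rank}R\le r\}.$$

This set consists of the symmetric matrices with an eigenvalue of multiplicity at least $n-r$. It is closed and invariant under scaling.

The *residual rank* $r_\varphi$ of the input is the least $r$ such that $B_{12}\in\mathcal R_r$ for all $w_1,w_2,b_1,b_2$. It is the rank that the scheme must allow per block in any network with $m\ge2$.

For a white input, little is gained by replacing $I$ with another fixed matrix $\Sigma$. Suppose every $B_{12}$ is a multiple of $\Sigma$ plus a matrix of rank at most $r<n$, and $g\not\equiv0$. Setting $w_1=w_2=0$ shows that $\Sigma$ differs from a scalar matrix by rank at most $r$, so $r_\varphi\le2r$.

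We say that a symmetric matrix $X$ is *scalar on* a subspace $V$ if $u^TXu'=c\,u^Tu'$ for some $c$ and all $u,u'\in V$. It *vanishes on* $V$ if this holds with $c=0$. Partitioning $X$ along $S\oplus S^\perp$ gives

$$X\text{ scalar on }S^\perp\ \Longrightarrow\ X\in\mathcal R_{2\dim S}. \tag{3.2}$$

## 4 Computing the Natural Gradient for Nongaussian Inputs

**4.1 Spherically Affine Inputs.** Given a subspace $U$, write $x=y+z$ with $y\in U$ and $z\in U^\perp$. Conditionally on $y$ and $\|z\|$, the vector $z$ lies on a sphere. We call the input *spherically affine about* $U$ if its conditional distribution has a density

$$1+p(y,\|z\|)^Tz \tag{4.1}$$

with respect to the uniform distribution on that sphere. Here $p$ is any measurable vector function that makes the density nonnegative. The *defect* $k$ is the least dimension of such a subspace $U$. Always $k\le n$.

For example, multiply the standard gaussian density by $1+p(\|x\|)^Tx$, where $p$ is a continuous curve with $\rho\|p(\rho)\|\le1$. The result has defect zero. It is white if $\|x\|^2p(\|x\|)$ has gaussian mean zero. If the values of $p$ span $\mathbb R^n$, no orthogonal map other than the identity preserves it.

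**Lemma 1.** *Let the input be spherically affine about $U$, and let $S\supseteq U$ be a subspace. If $f$ depends only on the projection of $x$ onto $S$, and $E[|f|\,\|x\|^2]<\infty$, then $E[fxx^T]$ is scalar on $S^\perp$.*

*Proof.* Condition on $y$ and $\|z\|$, and split $z=z_1+z_2$ with $z_1\in S$ and $z_2\in S^\perp$. Under the uniform distribution, fixing $z_1$ fixes $f$ and leaves $z_2$ uniform on a sphere in $S^\perp$. We must average

$$(1+p^Tz_1)\,z_2z_2^T+(p^Tz_2)\,z_2z_2^T.$$

The average of the first term is scalar on $S^\perp$. The second term is odd in $z_2$. ∎

**4.2 Multilayer Perceptron.** Taking $S=U+\operatorname{span}(w_1,w_2)$ in lemma 1 and using equation 3.2, we obtain

$$r_\varphi\le2k+4. \tag{4.2}$$

To compute the natural gradient, suppose that $n>k+m$ and $A$ is nonsingular. Put $S=U+\operatorname{span}(w_1,\dots,w_m)$, and split the parameter space into

$$\mathcal E_1=(S^\perp)^m,\qquad \mathcal E_2=S^m\oplus\mathbb R^{2m}.$$

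The last summand holds the output weights and thresholds, and $D=\dim\mathcal E_2\le m(k+m+2)$.

By lemma 1, the diagonal block of $A$ on $\mathcal E_1$ is $C\otimes I$ for a positive definite $m\times m$ matrix $C$. Thus $A$ is determined by $C$ and the $D$ vectors $Ae$, with $e$ running through an orthonormal basis of $\mathcal E_2$.

Eliminating $\mathcal E_1$ costs $O(nm^2D+nmD^2)$ flops and leaves a $D\times D$ system. The natural gradient therefore takes

$$O\big(nm^3(k+m)^2\big) \tag{4.3}$$

flops. This count treats $C$ and the vectors $Ae$ as given. For fixed $k$ and $m$ they consist of $O(n)$ input averages, whose cost of evaluation depends on the distribution.

## 5 Lower Bound on the Residual Rank

In sections 5.1 and 5.2 we assume equation 2.2 and an admissible $\varphi$. Fix an integer $r\ge\max(r_\varphi,1)$, and put

$$Q=(r+1)^2,\qquad J=rQ,\qquad K=2Q+2r(J+1),\qquad n_0=(r+1)^{3r+3}.$$

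Since $J+2\le(r+1)^3-2$ and $K+2\le2(r+1)^4$, we have

$$(J+2)^{r+1}\le n_0-2,\qquad r(K+2)\le n_0. \tag{5.1}$$

On the ball $\|\xi\|<\delta$, define the analytic functions

$$M(\xi)=E\,e^{\xi^Tx},\qquad H(\xi)=\nabla^2M(\xi)=E[e^{\xi^Tx}xx^T].$$

We write $\partial_v$ for differentiation in the direction $v$.

**5.1 A Single Line.** One hidden neuron selects a point $\xi$, and the other probes $H$ along a line through that point.

**Lemma 2.** *For $\|\xi\|<\delta$, we have $H(\xi)\in\mathcal R_r$. Moreover, for all $v$ and $b$, the matrix*

$$\sum_{l=0}^K\frac{g^{(l)}(b)\,\tau^l}{l!}\,\partial_v^lH(\xi)$$

*is within distance $O(|\tau|^{K+1})$ of $\mathcal R_r$ as $\tau\to0$.*

*Proof.* In equation 3.1, take $(w_1,b_1)=(\epsilon_j\xi,\beta_j)$ and $(w_2,b_2)=(\tau v,b)$, and divide by $g(\beta_j)$. Dominated convergence gives

$$E\big[e^{\xi^Tx}g(b+\tau v^Tx)\,xx^T\big]\in\mathcal R_r.$$

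For the first claim, set $\tau=0$ and choose $b$ with $g(b)\ne0$. The second follows from Taylor's formula, since $g^{(K+1)}$ is bounded. ∎

The first claim already settles independent inputs. For these, $H/M$ is a diagonal matrix plus a matrix of rank at most one. The $i$th diagonal entry is a function of $\xi_i$ alone, and it is constant only if $x_i$ is gaussian. If $q$ coordinates are nongaussian, we can make their $q$ entries distinct, so $r_\varphi\ge q-2$. If the remaining coordinates are standard gaussian, then $k\le q$. The linear order of equation 4.2 therefore cannot be improved.

For general inputs we use the second claim, through the following lemma.

**Lemma 3.** *Let $n>n_0$. Let $N(t)$ be an analytic family of symmetric $n\times n$ matrices of rank at most $r$ on an open interval. Suppose that, for all $t$ and $b$,*

$$N_\tau(t)=\sum_{l=0}^K\frac{g^{(l)}(b)\,\tau^l}{l!}\,N^{(l)}(t) \tag{5.2}$$

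*is within distance $O(|\tau|^{K+1})$ of $\mathcal R_r$. Then there is a fixed subspace $T$ such that every $N(t)$ vanishes on $T^\perp$. For all but countably many $t$, this subspace lies in the sum of the ranges of $N(t),\dots,N^{(J)}(t)$.*

Appendix A proves this by showing that otherwise $g$ would be entire of exponential type.

**5.2 The Whole Input Space.** The subspace $T$ depends on the line. It is, however, confined by the first $J$ derivatives at one point. This allows us to treat all lines through that point together.

**Lemma 4.** *If $n>n_0$, there is a subspace $U$ with $\dim U\le n_0-2$ such that*

$$H(\xi)\text{ is scalar on }(U+\mathbb R\xi)^\perp\quad\text{whenever }\|\xi\|<\delta,\ \xi\notin U. \tag{5.3}$$

See appendix B for the proof.

**Lemma 5.** *If condition 5.3 holds and $\dim U^\perp\ge3$, the input is spherically affine about $U$.*

See appendix C for the proof.

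**Theorem 1.** *Let the input satisfy equation 2.2 and have defect $k$. Let $\varphi$ be admissible, and put $r=\max(r_\varphi,1)$. Then*

$$r_\varphi\le2k+4\qquad\text{and}\qquad k\le(r+1)^{3r+3}.$$

*In particular, if $k>64$, then*

$$r_\varphi+1\ge\frac{\log k}{3\log\log k}.$$

*Proof.* The first inequality is equation 4.2. If $n\le n_0$, the second follows from $k\le n$. If $n>n_0$, the subspace of lemma 4 has codimension at least 3, so lemma 5 gives $k\le n_0-2$.

For $k>64$, the second inequality forces $r=r_\varphi$. The last claim is immediate if $r+1>\log k$. Otherwise

$$\log k\le3(r+1)\log(r+1)\le3(r+1)\log\log k.\qquad∎$$

**Corollary 1.** *For a family of inputs of arbitrary dimensions, each satisfying equation 2.2, the following are equivalent:*

1. *The residual ranks are bounded for one admissible output function.*
2. *The defects are bounded.*
3. *The residual ranks are bounded uniformly over all output functions with a bounded derivative.*

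Thus, for light-tailed inputs, success of the scheme with two erf or tanh neurons implies success with any number of neurons and any output function with a bounded derivative.

**5.3 Sharpness.** The next theorem shows that the logarithm, the second neuron, and the tail condition are all unavoidable.

**Theorem 2.** *There are white inputs with the following properties, each valid for every $\varphi$ with a bounded derivative.*

1. *For each $d\ge1$, an input satisfying equation 2.2 has $k\ge\binom{2d}{d}-1$ and $r_\varphi\le4d+8$.*
2. *For each $n\ge4$, an input satisfying equation 2.2 has $k\ge n-3$, although every single-neuron block $B_{11}$ belongs to $\mathcal R_8$.*
3. *For each $n\ge3$, an input with all moments finite has $k\ge n-2$ and $r_\varphi\le8$.*

The constructions appear in appendix D. The first two use polynomials with degenerate Hessians of the kind found by Gordan and Noether (1876).

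## 6 Conclusion

For inputs with an exponential moment and networks with at least two admissible neurons, the representation of Yang and Amari (1998) has bounded rank exactly when the input has bounded defect. This class contains distributions with no rotational symmetry. Outside it the rank must grow, although it can grow as slowly as the logarithm of the defect. We leave open whether the factor $\log\log k$ in theorem 1 can be removed, and what the corresponding class is for rectifier neurons.

## Appendix A: Proof of Lemma 3

*Step 1: The subspace $T$.* Let $F$ be the field of quotients of real analytic functions on the interval. Let $I_j\subseteq F^n$ be spanned by the columns of $N,\dots,N^{(j)}$, with $I_{-1}=0$. Differentiation induces surjective $F$-linear maps $I_j/I_{j-1}\to I_{j+1}/I_j$. Hence the numbers $s_j=\dim(I_j/I_{j-1})$ are nonincreasing and at most $r$. There is therefore a $j_*\le rQ=J$ with $s_{j_*}=s_{j_*+Q}$.

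Define $F$-subspaces

$$L_j=I_{j_*+j}\quad(j\ge0),\qquad L_{j-1}=\{u\in L_j:u'\in L_j\}\quad(j\le0).$$

Differentiation maps $L_j$ into $L_{j+1}$. The induced map

$$L_j/L_{j-1}\to L_{j+1}/L_j \tag{A.1}$$

is injective for $j<Q$. For $j\le0$ this holds by definition, and for $0<j<Q$ it follows from the choice of $j_*$.

Since $\dim L_0\le r(J+1)$, the descending sequence stabilizes within $r(J+1)$ steps at a subspace closed under differentiation. The reduced echelon basis of this subspace is constant, because the derivative of each basis vector lies in the subspace and has zero pivot entries. Let $T$ be the real span of that basis, and $FT$ its span over $F$.

We have $FT\subseteq I_J$. Each basis vector of $T$ is thus a combination of columns of $N,\dots,N^{(J)}$, with coefficients that have only countably many poles. This proves the assertion about ranges.

*Step 2: The leading part of $N$.* By symmetry, $N\in L_0\otimes L_0$. It remains to show that its image $\bar N$ in $(F^n/FT)^{\otimes2}$ is zero. Suppose it is not.

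Choose a basis of $F^n/FT$ adapted to the subspaces $L_j$, and assign *level* $j$ to the vectors representing $L_j/L_{j-1}$. We build it in ascending order. At each level $j\le Q$, we include the derivatives of the vectors of level $j-1$, as the injectivity of map A.1 permits. The basis vectors up to level $Q$ then form chains

$$e_{\alpha,j}'=e_{\alpha,j+1},$$

each of which continues to level $Q$. Such bases are familiar from control theory (Brunovský, 1970).

The level of a tensor product of basis vectors is the sum of their levels. Let $\omega$ be the highest level occurring in $\bar N$, so that $\omega\ge-2r(J+1)$. Choose chains $\alpha,\beta$ for which

$$\gamma(\lambda,\mu)=\sum_{i+j=\omega}\bar N_{(\alpha,i),(\beta,j)}\,\lambda^i\mu^j$$

is nonzero. All exponents in this Laurent polynomial are at most zero.

By the Leibniz rule, $\bar N^{(l)}$ contains no level above $\omega+l$. Only terms in which all $l$ derivatives fall on basis vectors can reach that level. Consequently, for $i,j\le Q$ with $i+j=\omega+l$,

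$$(\bar N^{(l)})_{(\alpha,i),(\beta,j)}=[\lambda^i\mu^j]\,(\lambda+\mu)^l\gamma(\lambda,\mu), \tag{A.2}$$

where the brackets extract a coefficient.

Fix a value of $t$ at which the basis is analytic and independent and $\gamma\ne0$. Ordering the terms by powers of $\mu$, write

$$\gamma=\lambda^{i_0}\mu^{j_0}\sum_{p\ge0}\gamma_p(\mu/\lambda)^p,\qquad\gamma_0\ne0,\quad i_0,j_0\le0.$$

*Step 3: A limiting matrix.* Let $\mathcal V$ be the real span of the functions $s^ig^{(j)}(s)$ with $0\le i,j\le r$. Its dimension is at most $Q$. By analyticity, we can choose $b$ at which the Wronskian of a basis of $\mathcal V$ is nonzero. A nonzero member of $\mathcal V$ then vanishes at $b$ to order less than $Q$.

By hypothesis,

$$N_\tau=c_\tau I+R_\tau+O(|\tau|^{K+1}),\qquad\operatorname{rank}R_\tau\le r.$$

Also $\operatorname{rank}N_\tau\le\dim I_K\le r(K+1)$. By equation 5.1, some unit vector is annihilated by both $N_\tau$ and $R_\tau$. Thus $c_\tau=O(|\tau|^{K+1})$, and so $N_\tau=R_\tau+O(|\tau|^{K+1})$.

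Pass to the quotient by $T$ and use the chosen basis. Keep the rows $(\alpha,i)$ with $i\le Q$ and the $r+1$ columns $(\beta,j)$ with $j_0\le j\le j_0+r$. Multiply entry $(i,j)$ by $\tau^{\omega-i-j}$. This is a scaling of rows and columns, so it preserves rank. The scaled error tends to zero because $i+j-\omega\le K$.

In equation 5.2, the terms with $l<i+j-\omega$ contribute nothing to this entry, and those with $l>i+j-\omega$ vanish in the limit. By equation A.2, the limiting entries are

$$[\lambda^i\mu^j]\ g(b+\lambda+\mu)\,\gamma(\lambda,\mu).$$

The limiting matrix has rank at most $r$, so its $r+1$ columns are dependent.

*Step 4: A differential equation for $g$.* Column $j_0+q$ lists the Laurent coefficients, through order $Q$, of

$$f_q(\lambda)=\lambda^{i_0}\sum_{p=0}^q\gamma_p\,\lambda^{-p}\,\frac{g^{(q-p)}(b+\lambda)}{(q-p)!}.$$

Hence some nontrivial combination $f=\sum_{q=0}^r\theta_qf_q$ is $O(\lambda^{Q+1})$. As a function of $s=b+\lambda$, the product $\lambda^{r-i_0}f$ belongs to $\mathcal V$. It vanishes at $b$ to order greater than $Q$, so $f\equiv0$.

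Let $q$ be the largest index with $\theta_q\ne0$. Dividing by $\theta_q\gamma_0\lambda^{i_0}/q!$ gives

$$g^{(q)}(b+\lambda)+\sum_{j<q}P_j(1/\lambda)\,g^{(j)}(b+\lambda)=0$$

for some polynomials $P_j$. The only possible finite singularity of this equation is $\lambda=0$, where $g(b+\lambda)$ is already holomorphic. Therefore $g$ continues to an entire function.

The coefficients are bounded for $|\lambda|\ge1$. Gronwall's inequality along rays then shows that $g$ has exponential type. This contradicts admissibility, so $\bar N=0$. ∎

## Appendix B: Proof of Lemma 4

By lemma 2 and $n>2r$, the matrix $H(\xi)$ has a unique eigenvalue $c(\xi)$ of multiplicity at least $n-r$, and $c$ is continuous. Put $N=H-cI$.

Choose a ball $\mathcal B$ on which $\operatorname{rank}N$ is maximal. There the multiplicity of $c$ is constant. Hence $c$ is a simple root of a fixed derivative of the characteristic polynomial, and it is analytic on $\mathcal B$.

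Consider the map

$$\Gamma(\xi)=\nabla M(\xi)-c(\xi)\xi,$$

an analog of the focal map of a hypersurface (Cecil & Ryan, 2015). Its Jacobian is

$$D\Gamma=N-\xi(\nabla c)^T, \tag{B.1}$$

which has rank at most $r+1$. By the constant rank theorem, we may replace $\mathcal B$ with a smaller ball on which $\Gamma=\Gamma_0\circ\pi$. Here both maps are smooth, and $\Gamma_0$ has at most $r+1$ arguments.

Subtracting scalar matrices preserves distance to $\mathcal R_r$. By lemma 2, we can therefore apply lemma 3 to $N$ on every line through $\mathcal B$. On a line with direction $v$, all but countably many points $\xi\in\mathcal B$ satisfy

$$\partial_v^iN(\xi)\text{ vanishes on }\bigcap_{l=0}^J\ker\partial_v^lN(\xi)\quad\text{for every }i\ge0. \tag{B.2}$$

For each $i$, this is a semialgebraic condition on finitely many matrices that depend continuously on $(\xi,v)$. The exceptional pairs thus form a Borel set. By Fubini's theorem, there is a $\xi_0\in\mathcal B$ at which condition B.2 holds for almost every $v$.

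Let $U$ be spanned by $\xi_0$ and the partial derivatives of $\Gamma_0$ of orders $1$ through $J+1$ at $\pi(\xi_0)$. Counting multi-indices gives

$$\dim U\le(J+2)^{r+1}\le n_0-2.$$

By equation B.1 and the chain rule, the range of $\partial_v^lN(\xi_0)$ lies in $U+\mathbb Rv$ for $l\le J$. These matrices are symmetric, so their common kernel contains $(U+\mathbb Rv)^\perp$.

Condition B.2 and the Taylor series now show that $N(\xi_0+v)$ vanishes on $(U+\mathbb Rv)^\perp$ for almost every small $v$. Since $\xi_0\in U$, this proves condition 5.3 for a set of $\xi$ of positive measure.

Finally, let $P$ be the orthogonal projection onto $U^\perp$, and put $\zeta=P\xi$ and $Z=\|\zeta\|^2P-\zeta\zeta^T$. For $\xi\notin U$, condition 5.3 is equivalent to

$$\operatorname{tr}(Z)\,ZHZ=\operatorname{tr}(ZHZ)\,Z.$$

Both sides are analytic in $\xi$, so the identity holds throughout $\|\xi\|<\delta$. ∎

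## Appendix C: Proof of Lemma 5

We begin with the classical argument for totally umbilic hypersurfaces. Fix a small $\eta\in U$ and a small $\rho>0$. On the unit sphere $\mathbb S$ of $U^\perp$, put $f(\theta)=M(\eta+\rho\theta)$, and extend $f$ to be positively homogeneous of degree one.

At $\theta\in\mathbb S$, the Hessian of $f$ annihilates $\theta$. On the tangent space it is the restriction of

$$\rho^2H+(f-\rho\,\theta^T\nabla M)I,$$

which is scalar by condition 5.3. Thus $d(\nabla f)=\kappa\,d\theta$ along $\mathbb S$ for a smooth function $\kappa$.

Exterior differentiation gives $d\kappa\wedge d\theta=0$. Since $\dim\mathbb S\ge2$, the function $\kappa$ is constant. It follows that $\nabla f=\kappa\theta+p$ for a constant vector $p$. Euler's identity then gives $f(\theta)=\kappa+p^T\theta$.

Let $h$ be a homogeneous harmonic polynomial on $U^\perp$ of degree $q\ge2$. It is orthogonal to affine functions on $\mathbb S$. By the Funk–Hecke formula, there are constants $\kappa_j>0$ such that

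$$\int_{\mathbb S}e^{\rho\theta^Tz}h(\theta)\,d\theta=h(z)\sum_{j\ge0}\kappa_j\,\rho^{q+2j}\|z\|^{2j}.$$

Equation 2.2 permits termwise expectation, and we obtain

$$0=\int_{\mathbb S}M(\eta+\rho\theta)h(\theta)\,d\theta=\sum_{j\ge0}\kappa_j\,\rho^{q+2j}E\big[e^{\eta^Ty}\|z\|^{2j}h(z)\big].$$

Hence $E[y^\alpha\|z\|^{2j}h(z)]=0$ for every multi-index $\alpha$ and every $j$.

Let $\sigma$ be an independent uniform sign, and consider the signed measure

$$\Omega\mapsto E\big[h(z)\,\mathbf 1\{(y,\sigma\|z\|)\in\Omega\}\big].$$

All its moments vanish, and its total variation has an exponential moment. It is therefore zero, which means that $E[h(z)\mid y,\|z\|]=0$.

Apply this to a countable basis of the harmonics of degree at least two. Spherical harmonics determine a measure on the sphere, so the conditional distribution of $z$ equals its expansion in degrees zero and one. This is equation 4.1. ∎

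## Appendix D: Proof of Theorem 2

Let $\chi$ denote the characteristic function of the input. We use two observations.

*Upper bounds on rank.* Suppose $\nabla^2\chi$ is scalar on $S^\perp$ at every point of a subspace $\Pi$. For orthogonal $u,u'\in S^\perp$, we then have $E[e^{i\xi^Tx}(u^Tx)(u'^Tx)]=0$ on $\Pi$. By uniqueness of Fourier transforms, the exponential can be replaced by any bounded function of the projection onto $\Pi$. Thus $B_{12}$ is scalar on $S^\perp$ whenever $w_1,w_2\in\Pi$, and it belongs to $\mathcal R_{2\dim S}$.

*Lower bounds on defect.* If the input is spherically affine about $U$, lemma 1 shows that $\nabla^2\chi(\xi)$ is scalar on $(U+\mathbb R\xi)^\perp$.

*Parts 1 and 2.* For $\eta\in\mathbb R^q$, let $\nu(\eta)\in\mathbb R^D$ list the $D=\binom{q+d-1}{d}$ monomials of degree $d$. Take $n=q+D$, write $\xi=(\eta,\zeta)$, and define

$$\chi(\xi)=e^{-\|\xi\|^2/2}+\epsilon\,\big(\zeta^T\nu(\eta)\big)^2e^{-\|\xi\|^2/4}.$$

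The inverse transform of the second term is $\epsilon$ times a real polynomial times $e^{-\|x\|^2}$. For small $\epsilon>0$, its modulus is less than the standard gaussian density. The term also vanishes to order at least four at $\xi=0$. Hence $\chi$ defines a white input satisfying equation 2.2.

Given $\Pi$, let $S$ be spanned by $\Pi$, the $\eta$-coordinate space, and all $(0,\nu(\eta))$ with $(\eta,\zeta)\in\Pi$. For $\xi\in\Pi$ and $u\in S^\perp$, the value $\chi(\xi+u)$ depends on $u$ only through $\|u\|^2$. So $\nabla^2\chi(\xi)$ is scalar on $S^\perp$. We have $\dim S\le q+d+3$ if $\Pi$ is a plane, and $\dim S\le q+2$ if it is a line.

Now suppose the input is spherically affine about $U$. Let $V$ be the intersection of $U^\perp$ with the $\zeta$-coordinate space. On that coordinate space, $\nabla^2\chi(\eta,0)$ is a scalar matrix plus a nonzero multiple of $\nu(\eta)\nu(\eta)^T$.

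If $\dim V\ge2$, this matrix is scalar on $V$ only when $\nu(\eta)\perp V$. That cannot hold for all $\eta$, since the vectors $\nu(\eta)$ span $\mathbb R^D$. Hence $\dim V\le1$ and $k\ge D-1$.

Part 1 follows with $q=d+1$. Part 2 follows with $q=2$ and $d=n-3$.

*Part 3.* Choose a radial Schwartz probability density $\beta$ whose Fourier transform is supported in $\|\xi\|<1/2$. Such a density is obtained by squaring and normalizing the inverse transform of a narrow radial bump. Give the input the density

$$\beta(x)\Big(1+\frac1n\sum_{l=1}^n\cos x_l\Big).$$

With $e_l$ the coordinate vectors, its characteristic function is

$$\chi(\xi)=\hat\beta(\xi)+\frac1{2n}\sum_{l=1}^n\big(\hat\beta(\xi-e_l)+\hat\beta(\xi+e_l)\big).$$

The terms have disjoint supports. All moments are finite and equal those of $\beta$, so a rescaling makes the input white. Rescaling changes neither $k$ nor $r_\varphi$.

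A plane $\Pi$ through the origin meets the support around $\pm e_l$ only if the projection of $e_l$ onto $\Pi$ has squared length greater than $3/4$. These squared lengths sum to 2, so at most two indices qualify. Let $S$ be spanned by $\Pi$ and the qualifying $e_l$. Then $\nabla^2\chi$ is scalar on $S^\perp$ along $\Pi$, which gives $r_\varphi\le8$.

Finally, suppose the input is spherically affine about $U$ with $\dim U\le n-3$. Write $\hat\beta(\xi)=\psi(\|\xi\|^2)$. Since $\psi''\not\equiv0$, for each $l$ there is a nonempty open set on which $\nabla^2\chi(\xi)$ is a scalar matrix plus a nonzero multiple of $(\xi-e_l)(\xi-e_l)^T$.

This matrix must be scalar on $(U+\mathbb R\xi)^\perp$, which has dimension at least two. Therefore $e_l\in U+\mathbb R\xi$ throughout the open set. If $e_l\notin U$, the open set would lie in the proper subspace $U+\mathbb Re_l$. Thus $U$ contains every $e_l$, a contradiction. Hence $k\ge n-2$. ∎
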